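# Admissible and General-Purpose Schemes for Discrete Distribution Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a distribution on $k$ symbols from samples privatized under $\epsilon$-local differential privacy. The subset scheme replaces each sample by a random set of $d$ symbols. For $d\approx k/(e^\epsilon+1)$ it is known to minimize the worst-case risk asymptotically. Data are often collected before their use is known, however. We ask which subset sizes are good for some purpose, and whether one scheme can be good for all purposes.

We answer both questions for every $k\ge3$ and $\epsilon>0$. A subset scheme is admissible exactly when $d$ lies between $k/(e^\epsilon+1)$ and $k/2$, with an explicit rounding rule. In particular, randomized response is inadmissible when $k\ge 2e^\epsilon+2$, whatever the sample size. We then construct a scheme with a random subset size. At every distribution and in every direction, its Fisher information is within a factor of $\frac1e\min(\epsilon,\ln k)+12$ of that of the best symmetric scheme. No scheme achieves a factor below $\frac1e\min(\epsilon,\ln k)-3$. When $k\ge e^\epsilon+1$, every fixed subset size loses a factor of at least $\frac29e^{\epsilon/2}$.

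## I. Introduction

Under local differential privacy, each user randomizes their own sample and the raw value is never stored. Collecting it again costs more privacy. The privatization scheme is therefore chosen once, and it must serve every later analysis. One analyst may want the whole distribution, another the frequency of one symbol, and a third the total mass outside a list of common symbols.

Schemes are usually ranked by the worst-case risk of the first of these tasks. In this paper we compare them at all distributions and in all directions of perturbation at once.

### *A. Existing results:*

The subset schemes $Q_d$, $1\le d\le k-1$, are due to Wang et al. [2] and to Ye and Barg [1]. The case $d=1$ is $k$-ary randomized response ($k$-RR). Ye and Barg proved that $d=\lceil k/(e^\epsilon+1)\rceil$ is order optimal when $e^\epsilon\ll k$. In the medium privacy regime $1\ll e^\epsilon\ll k$, this choice improves the worst-case $\ell_2^2$ risk of $k$-RR by a factor $\Theta(k/e^\epsilon)$, and that of $k$-RAPPOR [3] by a factor $\Theta(e^{\epsilon/2})$. They later showed that the best subset scheme attains the exact asymptotic minimax constant [4].

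Comparisons that do not depend on a task have mostly used the Blackwell order. Every private scheme is a post-processing of an extremal configuration [5], [1]. Chai and Nayak [6] characterized the Blackwell-maximal schemes. All subset schemes are among them, so this order rules out no value of $d$. The same authors studied mixtures of subset schemes and noted that $k$-RAPPOR is not maximal [7].

The order relevant here turns out to be the less noisy order of Körner and Marton [8]. Makur and Polyanskiy [9] described it through the $\chi^2$-divergence. Their Theorem 3 contains the comparison of $Q_1$ with $Q_{k-1}$, which is one case of our Theorem III.1.

The closest question to our second one is treated in [10]. There a single report must serve all decision problems, it is compared with a mechanism tailored to each problem, and the resulting factor is $2^{k-1}-1$.

### *B. Our contributions:*

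First, we determine exactly when one subset scheme dominates another, and which subset schemes are admissible among all private schemes. The domination is constructive. An explicit linear map turns any statistic of the worse scheme into a statistic of the better one, with the same mean and no larger variance on every data set. For $k$-RR the variance drops by a factor of about $k/(4e^\epsilon)$ when $e^\epsilon\ll k$. Thus the gain over $k$-RR found in [1] is not confined to one estimator or to the worst case.

Second, we find the price of not knowing the task, up to an additive constant. The minimax subset size sits at one end of the admissible range, and on some tasks it wastes a factor of order $e^\epsilon$ in information. Any single size wastes a factor of order at least $e^{\epsilon/2}$. Drawing the size at random from the admissible range reduces this to $\epsilon/e+O(1)$, and no scheme does better. Spreading effort evenly over geometric scales is an old device; see, e.g., [11]. To obtain the sharp constant, we write every Fisher information as a positive combination of hypergeometric probabilities.

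Sect. II contains the definitions and Sect. III the results on admissibility. Sect. IV presents the new scheme, and Sect. V proves the matching lower bound.

## II. Preliminaries and problem formulation

**Notation:** Let $k\ge3$, $\mathcal X=\{1,\dots,k\}$, $\beta=e^\epsilon>1$ and $\lambda=\beta-1$. Write $\Delta_k$ for the probability simplex, $p_U$ for the uniform distribution, and $\delta_x$ for the point mass at $x$. For $v\in\mathbb R^k$ and $S\subseteq\mathcal X$, put $v(S)=\sum_{x\in S}v_x$.

A *scheme* is a conditional distribution $Q(y|x)$ on a finite output alphabet with $0<Q(y|x)\le\beta Q(y|x')$ for all $x,x',y$. It is applied independently to $n$ i.i.d. samples from $p\in\Delta_k$, so each report has distribution $pQ$. The subset scheme is
$$Q_d(S|x)=\frac{1+\lambda 1_S(x)}{\binom kd(1+\lambda\alpha)},\qquad |S|=d,\quad \alpha=\frac dk .$$
We also allow the uninformative schemes $Q_0$ and $Q_k$ in mixtures.

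**Definition II.1.** The scheme $Q'$ *dominates* $Q$ at sample size $n$ if for every estimator $\hat p$ based on $Q$ there is an estimator $\hat p'$ based on $Q'$ with
$$\mathbb E\|\hat p'-p\|_2^2\le \mathbb E\|\hat p-p\|_2^2\quad\text{for all }p\in\Delta_k .$$
A scheme is *admissible* if it dominates every scheme that dominates it.

A *task* is a pair $(p,v)$ with $p\in\Delta_k$, $v\ne0$ and $v(\mathcal X)=0$. It stands for estimating $t$ near $0$ in the family $p+tv$. Its Fisher information is
$$I_Q(p,v)=\sum_y\frac{(vQ)(y)^2}{(pQ)(y)},$$
which is continuous on the whole simplex. For $Q_d$ it equals
$$I_d(p,v)=\frac{\lambda^2}{1+\lambda\alpha}\,\mathbb E\,\frac{v(S)^2}{1+\lambda p(S)},\tag{1}$$
where $S$ is a uniformly random $d$-subset. A mixture that uses $Q_d$ with probability $w_d$ has information $\sum_d w_dI_d$.

**Proposition II.2.** *For each $n\ge1$, $Q'$ dominates $Q$ at sample size $n$ if and only if $I_{Q'}\ge I_Q$ on all tasks.*

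The proof uses standard arguments and is given in Appendix A. Domination therefore does not depend on $n$, and we denote it by $Q'\succeq Q$. Since $I_Q(p,q-p)=\chi^2(qQ\|pQ)$, it coincides with the less noisy order [9, Thm. 1].

The next lemma adapts the reduction to extremal configurations in [5], [1].

**Lemma II.3.** *For every scheme $Q$ there is a probability vector $(w_0,\dots,w_k)$ such that for all tasks*
$$\frac1{k!}\sum_\pi I_Q(\pi p,\pi v)\le\sum_{d}w_dI_d(p,v),$$
*where $\pi$ runs over the permutations of $\mathcal X$.*

*Proof.* The vector $Q(y|\cdot)$ is a multiple of a point of the cube $[1,\beta]^k$. Hence $Q(y|\cdot)=\sum_S\mu_{y,S}(1+\lambda1_S)$ with $\mu_{y,S}\ge0$. By the Cauchy–Schwarz inequality,
$$I_Q(p,v)\le\sum_{y,S}\mu_{y,S}\frac{\lambda^2v(S)^2}{1+\lambda p(S)}.$$
Averaging over $\pi$ gives the claim with $w_d=(1+\lambda d/k)\sum_y\sum_{|S|=d}\mu_{y,S}$. Averaging the identity $\sum_yQ(y|x)=1$ over $x$ gives $\sum_dw_d=1$. ∎

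It follows that
$$I^*(p,v):=\max_dI_d(p,v)=\max_Q\min_\pi I_Q(\pi p,\pi v).$$
This is the information of the best symmetric scheme for the task. It is also the most that can be guaranteed by a designer who knows the task up to the names of the symbols.

**Definition II.4.** The *regret* of a scheme $Q$ and the optimal regret are
$$R(Q)=\sup_{(p,v)}\frac{I^*(p,v)}{I_Q(p,v)},\qquad R_{\epsilon,k}=\inf_QR(Q).$$

By Proposition II.2, regret has a finite-sample meaning. For $R\ge1$, we have $R(Q)\le R$ if and only if, for every $d$, the scheme $Q$ dominates the scheme that applies $Q_d$ with probability $1/R$ and sends a blank otherwise.

## III. Admissible subset sizes

Put
$$\omega_d=\frac d{k-d},\qquad c=\frac{\beta+1}k,\qquad \theta=\frac{1-c}{\beta(\beta-c)} .$$
Note that $\beta>c$ and $\theta<\beta^{-2}$. Let $d_0$ be the least $d\ge1$ with $\omega_d\omega_{d+1}>\theta$, and let $d_1=\lfloor k/2\rfloor$. Since $\omega_{d_1}\omega_{d_1+1}\ge1$, we have $d_0\le d_1$. Moreover,
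$$\lfloor k/(\beta+1)\rfloor\le d_0\le\lceil k/(\beta+1)\rceil .\tag{2}$$
Indeed, $d\ge1/c$ gives $\omega_d\ge1/\beta$. On the other hand, $\omega_j\le cj/\beta$ for $j\le1/c$, so $d+1\le1/c$ gives $\omega_d\omega_{d+1}\le(1-c)/\beta^2\le\theta$.

**Theorem III.1.** *For distinct $d,d'\in\{1,\dots,k-1\}$ the following are equivalent.*

*(a) $Q_{d'}\succeq Q_d$.*

*(b) Either $d<d'$ and $\omega_d\omega_{d'}\le\theta$, or $d>d'$ and $\omega_d\omega_{d'}\ge1$.*

*(c) For every $n$ and every real function of $n$ reports from $Q_d$, there is a function of $n$ reports from $Q_{d'}$ that has the same mean and no larger variance, conditionally on every raw data vector $x^n\in\mathcal X^n$.*

**Theorem III.2.** *The scheme $Q_d$ is admissible if and only if $d_0\le d\le d_1$. Smaller sizes are dominated by $Q_{d_0}$, and larger sizes by $Q_{d_1}$.*

### *A. A family of tasks*

**Lemma III.3.** *For every $\gamma\in[\theta,1]$ there is a task on which $I_{d'}-I_d$ has the sign of $\gamma-\omega_d\omega_{d'}$ for all $1\le d<d'\le k-1$.*

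*Proof.* Suppose that $I_d$ is a positive constant times
$$\frac{\alpha(1-\alpha)}{(A\alpha+B(1-\alpha))(A'\alpha+B'(1-\alpha))},\qquad A,A'>0 .\tag{3}$$
Then $1/I_d=C_1(\omega_d+\gamma/\omega_d)+C_2$ with $C_1>0$ and $\gamma=BB'/(AA')$, and the sign rule follows. It remains to realize every $\gamma$.

Take $p=t\delta_1+(1-t)p_U$ and $v=\delta_1-p_U$, where $0\le t\le1$. Splitting (1) according to whether $1\in S$ gives
$$I_d=\frac{\lambda^2\alpha(1-\alpha)}{(1+\lambda(1-t)\alpha)(1+\lambda t+\lambda(1-t)\alpha)} .\tag{4}$$
Here $\gamma=(1+\lambda t)/(\beta(\beta-\lambda t))$, which runs from $\beta^{-2}$ to $1$.

Next take $v=\delta_1-\delta_2$ and $p=(1-t)p_U+tp'$, where $p'$ is uniform on $\{3,\dots,k\}$. Then $v(S)^2$ is the indicator of an event of probability $2k\alpha(1-\alpha)/(k-1)$. On this event
$$1+\lambda p(S)=(1-t)\big(\beta\alpha+1-\alpha\big)+\frac{tk}{k-2}\big((\beta-c)\alpha+(1-c)(1-\alpha)\big).$$
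So $I_d$ has the form (3), and $\gamma$ moves continuously from $\beta^{-2}$ to $\theta$. ∎

### *B. Transferring statistics: Proof of Theorem III.1*

Applying (c) to each coordinate of an estimator gives (a). Lemma III.3 with $\gamma=\theta$ and $\gamma=1$ shows that (a) implies (b). We now assume (b) and prove (c).

Let $m=\min(d,k-d)$ and define
$$V_j=(d-j)(k-d-j),\qquad Z_j=\beta(d-j)+k-d-j,\qquad W_j=\frac{V_j}{Z_jZ_{j+1}} .$$
Throughout, a prime means that $d$ is replaced by $d'$. An elementary computation in Appendix B shows that (b) implies
$$V_j\le V_j',\qquad W_j\le W_j'\qquad(0\le j<m).\tag{5}$$
In particular, $V_0\le V_0'$ gives $m\le\min(d',k-d')$ and $2m\le k-1$.

Identify subsets with vectors $y\in\{0,1\}^k$. For $N\subseteq\mathcal X$, let $P_j(N)$ be the span of the polynomials
$$\varphi=(y_{a_1}-y_{b_1})\cdots(y_{a_j}-y_{b_j})\tag{6}$$
with $2j$ distinct indices in $N$. We use two classical facts [12], [13].

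- The spaces $P_j(N)$, $0\le 2j\le|N|$, are pairwise inequivalent, absolutely irreducible representations of the permutation group of $N$.
- Every function on the vectors of weight $t$ in $\{0,1\}^N$ is uniquely a sum of elements of the spaces $P_j(N)$, $0\le j\le\min(t,|N|-t)$.

*1) The map.* Put $\alpha_j=(d-j)/(k-2j)$ and $q_j=\beta(d-j)/Z_j$. Then
$$q_j-\alpha_j=\frac{\lambda V_j}{(k-2j)Z_j},\qquad q_j(1-q_j)=\frac{\beta V_j}{Z_j^2}.$$
Define $c_0=1$ and, for $j<m$,
$$\frac{c_{j+1}}{c_j}=\frac{q_j-\alpha_j}{q_j'-\alpha_j'}=\frac{V_jZ_j'}{V_j'Z_j}.\tag{7}$$
Write a function $g$ on the vectors of weight $d$ as $\sum_{j\le m}g_j$ with $g_j\in P_j(\mathcal X)$. Let $Tg$ be the polynomial $\sum_jc_jg_j$, evaluated on the vectors of weight $d'$.

*2) Diagonalization for a fixed input.* Fix $x$ and let $N=\mathcal X\setminus\{x\}$. Apply the second fact separately on $\{y_x=0\}$ and on $\{y_x=1\}$. This gives
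$$g=\sum_{j\le m}f_j+\sum_{j<m}\tilde f_j\,(y_x-q_j),\qquad f_j,\tilde f_j\in P_j(N).\tag{8}$$
No term $\tilde f_m$ is needed, because $y_x=q_m\in\{0,1\}$ wherever a product (6) in $P_m(N)$ is nonzero.

Let $\varphi\in P_j(N)$, $j<m$, be a product (6) with index set $A$. The polynomial $\varphi\cdot\big(y_x-\frac1{k-2j}\sum_{i\notin A}y_i\big)$ belongs to $P_{j+1}(\mathcal X)$. It equals $\varphi\cdot(y_x-\alpha_j)$ at weight $d$ and $\varphi\cdot(y_x-\alpha'_j)$ at weight $d'$. By (7),
$$T\big(\varphi\cdot(y_x-q_j)\big)=c_{j+1}\varphi\cdot(y_x-\alpha_j')-c_j(q_j-\alpha_j)\varphi=c_{j+1}\varphi\cdot(y_x-q_j').$$
Consequently,
$$Tg=\sum_{j\le m}c_jf_j+\sum_{j<m}c_{j+1}\tilde f_j\,(y_x-q'_j).\tag{9}$$

*3) Means and variances.* Let $\mathbb E_x$ denote expectation under $Q_d(\cdot|x)$. For a product $\varphi\in P_j(N)$, the square $\varphi^2$ is the indicator of an event of probability
$$\pi_j=2^j\,\frac{\binom{k-2j}{d-j}Z_j/(k-2j)}{\binom kdZ_0/k}.$$
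Given this event, $y_x$ is Bernoulli with mean $q_j$.

Give $P_j(N)$ the permutation-invariant inner product in which $\|\varphi\|=1$. For any function $\psi$, the bilinear form $\mathbb E_x[f\tilde f\psi(y_x)]$ is invariant under permutations of $N$. By Schur's lemma, it vanishes between different spaces $P_j(N)$, and on $P_j(N)$ it equals $\langle f,\tilde f\rangle\,\mathbb E_x[\varphi^2\psi(y_x)]$. The same holds with $d'$ in place of $d$.

The terms of (8) are therefore orthogonal, and so are those of (9). Hence $\mathbb E_xg=f_0=\mathbb E_x'Tg$, and
$$\operatorname{Var}_xg=\sum_{j=1}^m\pi_j\|f_j\|^2+\sum_{j=0}^{m-1}\pi_jq_j(1-q_j)\|\tilde f_j\|^2 .$$
Put $\rho_j=c_j^2\pi_j'/\pi_j$. In $\operatorname{Var}_x'Tg$, the term with $f_j$ is multiplied by $\rho_j$, and the term with $\tilde f_j$ by $\rho_jV_j/V_j'$. We have $\rho_0=1$ and
$$\frac{\pi_{j+1}}{\pi_j}=\frac{2V_jZ_{j+1}}{(k-2j-1)(k-2j-2)Z_j},\qquad\text{so}\qquad\frac{\rho_{j+1}}{\rho_j}=\frac{W_j}{W_j'} .$$
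By (5), for every $x$ and $g$,
$$\operatorname{Var}'_xTg\le\rho\operatorname{Var}_xg,\qquad\rho:=\max\Big(\frac{V_0}{V_0'},\frac{W_0}{W_0'}\Big)\le1 .\tag{10}$$

*4) Several reports.* The map $T$ does not depend on $x$. For each $x$ it fixes constants, and it sends centered functions to centered functions with operator norm at most $\sqrt\rho$. Fix $x^n$ and split each of the $n$ tensor factors into constants and centered functions. On a summand with $l$ centered factors, $T^{\otimes n}$ has norm at most $\rho^{l/2}$. Different summands have orthogonal images. Thus $T^{\otimes n}$ preserves the mean and multiplies the variance by at most $\rho$. ∎

### *C. Proof of Theorem III.2*

If $d<d_0$, then $\omega_d\omega_{d_0}\le\theta<1$. If $d>d_1$, then $\omega_d\omega_{d_1}\ge1>\theta$. In both cases Theorem III.1 gives the stated domination and excludes the reverse one.

Let $d_0\le d\le d_1$. Then $\omega_d\omega_{d+1}>\theta$ and $\omega_{d-1}\omega_d<1$. So some $\gamma\in[\theta,1]$ satisfies $\omega_{d-1}\omega_d<\gamma<\omega_d\omega_{d+1}$. On the corresponding task of Lemma III.3, $d$ is the unique maximizer of $j\mapsto I_j$.

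Suppose that $Q\succeq Q_d$. Applying Lemma II.3 to this task forces $w_d=1$. For an arbitrary task, the numbers $I_Q(\pi p,\pi v)$ are then all at least $I_d(p,v)$, and their average is at most $I_d(p,v)$. Hence $I_Q=I_d$ on all tasks, and $Q_d\succeq Q$. ∎

### *D. Randomized response and other extremal configurations*

**Corollary III.4.** *The $k$-RR scheme is admissible if $k\le2e^\epsilon+1$ and inadmissible if $k\ge2e^\epsilon+2$. Suppose that $k/e^\epsilon\to\infty$ and $d'=\lceil k/(e^\epsilon+1)\rceil$. Then every statistic of $k$-RR reports can be replaced by a statistic of $Q_{d'}$ reports that, on every data set, has the same mean and at most $(4+o(1))e^\epsilon/k$ times the variance.*

*Proof.* Inadmissibility means $\omega_1\omega_2\le\theta$, that is,
$$(k-1)^2(k-2)-k(k-3)\beta-2(k-1)\beta^2\ge0 .$$
The left side is strictly decreasing in $\beta$. It equals $k(k-2)$ at $\beta=(k-2)/2$ and $-(k-1)(k-3)/2$ at $\beta=(k-1)/2$. Since $\beta>1$, this proves the first claim.

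For the second, $\omega_1\omega_{d'}\sim1/(k\beta)$ and $\theta\sim\beta^{-2}$, so (b) eventually holds. In (10) we have $\rho=W_0/W_0'$, with $W_0\sim1/k$ and $W_0'\sim1/(4\beta)$. ∎

The threshold $2e^\epsilon+2$ does not rely on symmetry. After equivalent outputs are merged, every extremal configuration of [1] has the form
$$Q(S|x)=\mu(S)\,\frac{1+\lambda1_S(x)}{1+\lambda\alpha},\tag{11}$$
where $\mu$ is a distribution on subsets that contains each symbol with the same probability $\alpha$.

**Proposition III.5.** *Every scheme (11) with $\alpha\le1/(2e^\epsilon+2)$ is inadmissible.*

The proof is given in Appendix C. Since $k$-RR has $\alpha=1/k$, the number $2e^\epsilon+2$ cannot in general be replaced by $2e^\epsilon+1$.

## IV. New schemes

Let $\tau_j=\beta j/(k+\lambda j)$ be the probability that the output of $Q_j$ contains its input. For $d_0\le j\le d_1$ put
$$u_j=\frac1{\tau_j}\Big(1_{\{j=d_0\}}+\frac{k}{e\,j(k-j)}1_{\{j<d_1\}}+\frac k{e\,j}1_{\{j=d_1\}}\Big),\qquad U=\sum_ju_j .$$
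The scheme $Q^*$ draws $j$ with probability $u_j/U$, independently of the input, and then applies $Q_j$. Roughly, $\ln\omega_j$ is uniform over the admissible range, with extra mass at the two ends. No interaction or shared randomness is needed.

From now on, $L=\min(\epsilon,\ln k)$.

**Theorem IV.1.** *For all $k\ge3$ and $\epsilon>0$, $R(Q^*)\le L/e+12$.*

Let $h_s(d)=\binom{k-s}d/\binom kd$ be the probability that a random $d$-subset misses a given $s$-subset. The next lemma reduces all tasks to finitely many functions of $d$.

**Lemma IV.2.** *For every task there are numbers $a_s,b_s\ge0$ such that*
$$I_d(p,v)=\tau_d\sum_{s=1}^{k-1}(a_s+b_sd)\,h_s(d)\qquad\text{for all }1\le d\le k-1 .$$

*Proof.* Draw an integer $i\ge0$ with probability $\lambda^i/(1+\lambda)^{i+1}$. Let $K$ be the set of symbols seen in $i$ independent draws from $p$. Summing a geometric series gives
$$\Pr(K\cap S=\emptyset)=\frac1{1+\lambda p(S)}$$
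for each fixed $S$. So the expectation in (1) is the average over $K$ of $\mathbb E[v(S)^21_{\{S\cap K=\emptyset\}}]$.

Fix $K$ with $|K|=s<k$. Let $\bar v$ and $\sigma^2$ be the mean and variance of the numbers $v_x$, $x\notin K$. The variance formula for sampling without replacement gives
$$\mathbb E[v(S)^21_{\{S\cap K=\emptyset\}}]=h_s(d)\Big(d^2\bar v^2+\frac{d(k-s-d)}{k-s-1}\sigma^2\Big)=\bar v^2d^2h_s(d)+\frac{(k-s)\sigma^2}{k-s-1}\,d\,h_{s+1}(d).$$
The variance term is absent when $s=k-1$, and $\bar v=0$ when $s=0$. Finally, $d/(1+\lambda\alpha)=k\tau_d/\beta$. ∎

*Proof of Theorem IV.1.* We first show that $I_d\le\sum_ju_jI_j$ for every $d$, which gives $R(Q^*)\le U$. By Theorem III.2 we may assume $d\ge d_0$. By Lemma IV.2 and $\tau_d\le1$, it suffices to prove for each $s\ge1$ that
$$h_s(d)\le\sum_ju_j\tau_jh_s(j)\qquad\text{and}\qquad d\,h_s(d)\le\sum_ju_j\tau_j\,j\,h_s(j).\tag{12}$$
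The first inequality holds because $h_s$ is nonincreasing and $u_{d_0}\tau_{d_0}\ge1$.

For the second we use the recursion $h_s(j+1)=h_s(j)\big(1-\frac s{k-j}\big)$. It gives $h_s(d)\le h_s(d_0)e^{-s(d-d_0)/k}$. Since $ze^{-z}\le1/e$,
$$d\,h_s(d)\le d_0h_s(d_0)+\frac k{es}h_s(d_0).$$
Telescoping the same recursion gives
$$\frac{h_s(d_0)}s=\sum_{j=d_0}^{d_1-1}\frac{h_s(j)}{k-j}+\frac{h_s(d_1)}s .$$
Substituting this identity and using $s\ge1$ in its last term proves (12).

It remains to bound $U$. By (2) and $d_0\ge1$, we have $d_0\ge k/(2\beta+2)$. Hence $k/(\beta d_0)\le4$ and $1/\omega_{d_0}\le\min(3\beta,k)\le3e^L$. Since $1/\tau_j=1+1/(\beta\omega_j)$,
$$U=\frac1{\tau_{d_0}}+\frac1e\sum_{j=d_0}^{d_1-1}\Big(\frac1j+\frac1{k-j}+\frac k{\beta j^2}\Big)+\frac k{e\,d_1\tau_{d_1}} .$$
Here $1/\tau_{d_0}\le4$ and $1/\tau_{d_1}\le k/d_1\le3$. Comparison with integrals gives
$$\sum_{j=d_0}^{d_1-1}\Big(\frac1j+\frac1{k-j}\Big)\le1+\ln\frac{\omega_{d_1}}{\omega_{d_0}}\le1+\ln3+L,\qquad\sum_{j\ge d_0}\frac k{\beta j^2}\le\frac{2k}{\beta d_0}\le8 .$$
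Altogether $U\le4+(L+18+\ln3)/e<L/e+12$. ∎

### *A. Comparison with the existing schemes*

**Proposition IV.3.** *For $k\ge e^\epsilon+1$ the regrets satisfy the following bounds.*

| Scheme | Regret |
|---|---|
| $k$-RR | $\ge 2k/9$ |
| $Q_d$ with $d=\lceil k/(e^\epsilon+1)\rceil$ | $\ge e^\epsilon/9$ |
| $k$-RAPPOR | $\ge e^{\epsilon/2}/9$ |
| $Q_d$ with any $d$ | $\ge 2e^{\epsilon/2}/9$ |
| $Q^*$ | $\le\epsilon/e+12$ |

*Proof.* At $t=1$, formula (4) reads $I_d=\lambda^2\alpha(1-\alpha)/\beta$, and $\max_d\alpha(1-\alpha)\ge2/9$. So a mixture of subset schemes with mean output size $\bar\alpha k$ has regret at least $2/(9\bar\alpha)$. In the first two rows, $\bar\alpha=1/k$ and $\bar\alpha\le2/\beta$.

The $k$-RAPPOR scheme flips each coordinate of $\delta_x$ independently with probability $1/(1+\sqrt\beta)$. Given the weight $d$ of its output, it is $Q_d$. It is thus a mixture with $\bar\alpha\le1/\sqrt\beta+1/k\le2/\sqrt\beta$.

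At $t=0$, (4) reads $I_d=\lambda^2\omega_d/(1+\beta\omega_d)^2$. We have $\omega_1\le1/\beta<\omega_{k-1}$ and $\omega_{j+1}/\omega_j\le4$ for $1\le j\le k-2$. So some $j$ has $\beta\omega_j\in[1/2,2]$, and $I^*\ge2\lambda^2/(9\beta)$. The two tasks together give
$$R(Q_d)\ge\tfrac29\max(\beta\omega_d,\,1/\omega_d)\ge\tfrac29\sqrt\beta .$$
The last row is Theorem IV.1. ∎

**Remark IV.1.** Small regret is compatible with nearly minimax performance. Use $Q^*$ with probability $t$ and the minimax subset scheme otherwise. The result keeps at least a fraction $1-t$ of the minimax scheme's information on every task, and its regret is at most $(L/e+12)/t$.

## V. Lower bound

The following bound holds for all schemes, symmetric or not.

**Theorem V.1.** *For all $k\ge3$ and $\epsilon>0$, $R_{\epsilon,k}\ge L/e-3$.*

The proof uses tasks with $s$ common symbols, in which the unknown is the small total mass of all other symbols. Such a task needs sets of size about $k/s$, and no size serves many scales of $s$.

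*Proof.* If $e^L<128$, the bound is negative. Otherwise put $M=e^L/32$, so that
$$4\le M\le\min(k/32,\ \lambda/30).$$
For an integer $4\le s\le M$, let $H=\{1,\dots,s\}$, let $p$ be uniform on $H$, and let $v=s(p-p_U)$. Put $J=|S\cap H|$. This variable is hypergeometric, with mean $m=s\alpha$ and variance at most $m$. By (1),
$$f_s(d):=\frac{I_d(p,v)}{\lambda s}=\frac{\lambda\alpha}{1+\lambda\alpha}\cdot\frac1m\,\mathbb E\,\frac{(J-m)^2}{1+\lambda J/s}\tag{13}$$
for $1\le d\le k-1$, while $f_s(0)=f_s(k)=0$. Give task $s$ the weight $\nu_s=\frac1s\big(1-\sqrt{s/M}\big)$. We will prove that
$$\sum_s\nu_sf_s(d)\le1\ \text{ for every }d,\qquad\text{and}\qquad\sum_s\nu_s\max_df_s(d)\ge\frac Le-3 .\tag{14}$$
For any scheme $Q$ of finite regret, Lemma II.3 gives $\max_df_s(d)\le R(Q)\sum_dw_df_s(d)$, with the same $w$ for all $s$. Summing with weights $\nu_s$ and using (14) proves the theorem.

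*1) No size serves many tasks.* The identity $\binom sj/(j+1)=\binom{s+1}{j+1}/(s+1)$ and Vandermonde's formula give
$$\mathbb E\frac1{J+1}\le\frac{k+1}{(s+1)(d+1)}\le\frac1m .$$
Therefore
$$\mathbb E\Big[\frac{(J-m)^2}J1_{\{J\ge1\}}\Big]\le2\,\mathbb E\frac{(J-m)^2}{J+1}=2(m+1)\Big((m+1)\,\mathbb E\frac1{J+1}-1\Big)\le\frac{2(m+1)}m .$$
The left side is also at most $\operatorname{Var}J\le m$, so it is at most $\min(m,2\sqrt m)$. Since $\Pr(J=0)=h_s(d)\le e^{-m}$, (13) yields
$$f_s(d)\le s\alpha e^{-s\alpha}+\frac s\lambda\min\Big(1,\frac2{\sqrt{s\alpha}}\Big).$$

Put $\eta=\min(1,(M\alpha)^{-1/2})$. The weighted sum of the second terms is at most
$$\frac1\lambda\min\big(M,4\sqrt{M/\alpha}\big)\le\frac{4M\eta}\lambda\le\frac{2\eta}{15}<e^{-2}\eta .$$
The weighted sum of the first terms is at most
$$\sum_{s\ge1}\alpha e^{-s\alpha}\Big(1-\min\big(1,\sqrt{s/M}\big)\Big)\le\frac\alpha{e^\alpha-1}-\eta\sum_{s\ge1/\alpha}\alpha e^{-s\alpha}\le1-e^{-2}\eta .$$
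The last step uses $\alpha\lceil1/\alpha\rceil\le2$ and $\alpha\ge1-e^{-\alpha}$. Adding the two bounds gives the first part of (14).

*2) Each task is served well by some size.* Take $d=\lceil k/s\rceil$. Then $m\ge1$ and $\lambda\alpha/(1+\lambda\alpha)\ge1-s/\lambda$. Using $1-z\ge e^{-z/(1-z)}$ and $1/s+s/k\le1/2$, we get
$$h_s(d)=\prod_{j=0}^{d-1}\Big(1-\frac s{k-j}\Big)\ge\exp\Big(-\frac{k+s}{k-k/s-s}\Big)\ge\exp\Big(-1-\frac2s-\frac{4s}k\Big).$$
Keeping only the event $J=0$ in (13) gives
$$f_s(d)\ge\frac1e\Big(1-\frac2s-\frac{4s}k-\frac s\lambda\Big).$$
Hence
$$e\sum_s\nu_s\max_df_s(d)\ge\sum_{4\le s\le M}\Big(\frac1s-\frac1{\sqrt{sM}}-\frac2{s^2}-\frac4k-\frac1\lambda\Big)\ge\ln\frac M4-2-\frac23-\frac18-\frac1{30}>L-8 .$$
Since $8/e<3$, this is the second part of (14). ∎

Theorems IV.1 and V.1 together give the price of not knowing the task.

**Theorem V.2.** *Uniformly in $k\ge3$ and $\epsilon>0$,*
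$$R_{\epsilon,k}=\frac{\min(\epsilon,\ln k)}e+O(1).$$

**Remark V.1.** The additive constants were not optimized, and the bounds do not identify the best scheme for moderate $\epsilon$. The lower bound concerns the model of [1], in which the scheme is fixed before any report is seen.

## Appendix A: Proof of Proposition II.2

Suppose that $Q'$ dominates $Q$ at sample size $n$. Then its Bayes risk is no larger under any prior. For $p$ in the interior of $\Delta_k$, take the uniform prior on the two points $p\pm tv$, and let $m_\pm=((p\pm tv)Q)^n$. As $t\to0$, the Bayes risk under $Q$ is
$$t^2\|v\|_2^2\Big(1-\sum_{y^n}\frac{(m_+-m_-)^2}{2(m_++m_-)}\Big)=t^2\|v\|_2^2\big(1-nt^2I_Q(p,v)+o(t^2)\big).$$
Thus $I_{Q'}(p,v)\ge I_Q(p,v)$. Continuity extends this to the boundary.

Conversely, suppose that $I_{Q'}\ge I_Q$ on all tasks. Let $\xi\in\Delta_k$ and $X\in\mathcal X$ have any joint law, and let $Y$ be generated from $X$ by $Q$. Let $q$ be the law of $X$ and put $v^l_x=\mathbb E[(\xi_l-\mathbb E\xi_l)1_{\{X=x\}}]$. Then $v^l(\mathcal X)=0$ and $\mathbb E[\xi_l|Y=y]-\mathbb E\xi_l=(v^lQ)(y)/(qQ)(y)$. Hence
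$$\mathbb E\|\xi-\mathbb E[\xi|Y]\|_2^2=\mathbb E\|\xi-\mathbb E\xi\|_2^2-\sum_lI_Q(q,v^l).$$
Replacing $Q$ by $Q'$ does not increase this quantity.

Now let $\xi$ be the unknown distribution, drawn from any prior. Replace $Q$ by $Q'$ for one user at a time, each time conditioning on the other $n-1$ reports. This shows that the Bayes risk under $Q'$ is at most that under $Q$.

Fix $\hat p$, and consider the prior average of the risk of $\hat p'$ minus the risk of $\hat p$. It is linear and weakly continuous in the prior. It is convex and continuous in $\hat p'$ on the compact convex set of $\Delta_k$-valued estimators. For each prior its minimum over $\hat p'$ is at most $0$. By the minimax theorem, a single $\hat p'$ makes it at most $0$ for all priors, including all point masses. ∎

## Appendix B: Proof of (5)

Put $t=d'-d$ and $r=k-d-d'$. Then $V_j'=V_j+tr$ and $Z_j'=Z_j+\lambda t$. Also, $\omega_d\omega_{d'}\ge1$ if and only if $r\le0$. So $tr\ge0$ in both cases of (b), and $V_j\le V_j'$. If $t<0$, then $0<Z_j'<Z_j$ for $j\le m$, and $W_j\le W'_j$ follows.

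Now let $t>0$, so that $r\ge1$ and $m=d$. Expanding shows that $W_j\le W_j'$ is equivalent to $\lambda F_j\le r$, where
$$F_j=\frac{V_j(Z_j+Z'_{j+1})}{Z_jZ_{j+1}} .$$
Since $Z_1=(\beta-c)d+(1-c)(k-d)$, the quantity $W_0$ has the form (3) with $\gamma=\theta$. So (b) gives $W_0\le W_0'$. It remains to show that $F_{j+1}\le F_j$ for $0\le j\le d-2$.

Put $a=d-j$, $b=k-d-j$ and $z=Z'_{j+1}$. Using $Z_{j+1}+Z'_{j+2}=Z_{j+2}+z$, we find
$$\frac{F_{j+1}}{F_j}=\Big(1-\frac{a+b-1}{ab}\Big)\Big/\Big(1-\frac{2(\beta+1)z}{Z_j(Z_{j+2}+z)}\Big).$$
We must therefore prove that $(a+b-1)Z_j(Z_{j+2}+z)-2(\beta+1)abz\ge0$. Since $Z_j=\beta a+b$, the left side equals
$$z(b-\beta a)(b-a)+Z_j\big((a+b-1)Z_{j+2}-z\big).$$
From $\omega_d^2<\theta<\beta^{-2}$ we get $k-d>\beta d$, and hence $b>\beta a\ge2\beta$. So the first term is nonnegative. Next, $b=a+t+r\ge4$, so $Z_{j+2}\ge b-2\ge b/2\ge\beta$. Since $z\le\beta(a+b-2)$, the second term is nonnegative as well. ∎

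## Appendix C: Proof of Proposition III.5

If $I_Q$ vanishes identically, there is nothing to prove. Otherwise $\alpha>0$. Put $D=\beta-\lambda(1-\alpha)^2$, and define a scheme whose outputs are pairs of sets:
$$Q'(S,S'|x)=\mu(S)\mu(S')\,\frac{\beta-\lambda1_{\{x\notin S\cup S'\}}}D .$$
Let $g$ satisfy $\mathbb E_\mu g=0$, and put
$$G(S,S')=\frac{D\,\big(g(S)+g(S')\big)}{2(1-\alpha)(1+\lambda\alpha)} .$$
Fix $x$, and write $a=\mathbb E_\mu[g1_{\{x\in S\}}]$, $A=\mathbb E_\mu[g^21_{\{x\in S\}}]$ and $B=\mathbb E_\mu[g^21_{\{x\notin S\}}]$. Direct computation gives $\mathbb E_x'G=\lambda a/(1+\lambda\alpha)=\mathbb E_xg$, and
$$D\,\mathbb E'_x\big(g(S)+g(S')\big)^2=2\big(\beta A+(1+\lambda\alpha)B-\lambda a^2\big)\le2(1+\lambda\alpha)^2\,\mathbb E_xg^2 .$$
Thus $\mathbb E_x'G^2\le\rho\,\mathbb E_xg^2$ with $\rho=D/(2(1-\alpha)^2)$. The hypothesis gives $(1-\alpha)^2>1-2\alpha\ge\beta/(\beta+1)$, which means $\rho<1$. It follows that $\operatorname{Var}_{pQ'}G\le\rho\operatorname{Var}_{pQ}g$ for every $p$.

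By the Cauchy–Schwarz inequality, $I_Q(p,v)$ is the maximum of $\big(\sum_xv_x\mathbb E_xg\big)^2/\operatorname{Var}_{pQ}g$ over nonconstant $g$. Adding a constant to $g$ does not change this ratio, so we may assume $\mathbb E_\mu g=0$. Hence $I_{Q'}\ge I_Q/\rho$ on all tasks. So $Q'$ dominates $Q$, and $Q$ does not dominate $Q'$. ∎

## References

[1] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," arXiv:1702.00610, 2017.

[2] S. Wang, L. Huang, P. Wang, Y. Nie, H. Xu, W. Yang, X.-Y. Li, and C. Qiao, "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025, 2016.

[3] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *Proc. ACM CCS*, 2014.

[4] M. Ye and A. Barg, "Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$," arXiv:1810.07283, 2018.

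[5] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[6] J. Chai and T. K. Nayak, "A criterion for privacy protection in data collection and its attainment via randomized response procedures," *Electron. J. Statist.*, vol. 12, pp. 4264–4287, 2018.

[7] J. Chai and T. K. Nayak, "Minimax randomized response methods for providing local differential privacy," U.S. Census Bureau Research Report RRS2019-04, 2019.

[8] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[9] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877, 2016.

[10] "Releasing one private state to decision-makers with unknown utilities," arXiv:2612.08562, 2026.

[11] P. Flajolet and G. N. Martin, "Probabilistic counting algorithms for data base applications," *J. Comput. Syst. Sci.*, vol. 31, 1985.

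[12] G. D. James, *The Representation Theory of the Symmetric Groups*, Lecture Notes in Mathematics 682, Springer, 1978.

[13] Y. Filmus, "An orthogonal basis for functions over a slice of the Boolean hypercube," *Electron. J. Combin.*, vol. 23, 2016.
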